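\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\title{\bf The distribution of the maximal error of the\\ Expected Threat model in football}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Football clubs value passes and dribbles with the Expected Threat model, and they need to know how far the fitted values can be from the true ones. Van Arem, S\"ohl, Bruinsma and Jongbloed bounded the maximal error under an idealized sampling assumption. Their bound grows linearly in the number of game states and in a bound on the mean length of a possession. This study determines the distribution of that error, both for a fixed number of actions per state and for data that consist of whole possessions. For possession data from any absorbing Markov chain, the error equals an explicit average of independent vectors up to a remainder of order $1/m$, apart from logarithms. Here $m$ is the expected number of possessions that reach the least visited state. The order $1/m$ is optimal, and the length of the possessions does not enter. The expansion yields an error bound with the exact variance of each state and a Gaussian approximation of the maximal error. It also yields a rule of thumb with asymptotically exact 90\% coverage, which only requires refitting the model on halves of the data.
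\end{abstract}

\section{Introduction}
Most actions in a football match are not shots, and clubs that use event data need a way to value them. The Expected Threat model \cite{Rudd,Singh} does this by laying a grid of $M$ states over the pitch and estimating the chance that a possession in each state ends in a goal. A finer grid leaves fewer observations per state, so choosing a grid requires knowledge of the estimation error.

Van Arem, S\"ohl, Bruinsma and Jongbloed \cite{ASBJ} studied the largest error over all states. They assume that each estimated probability is an average of $N$ independent Bernoulli variables, and that the transition matrix $T$ and its estimate have $\infty$-norm below one. Their theorem states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:old}
\|\widehat{xT}-xT\|_\infty\le\frac{1}{1-\|T\|_\infty}\left(M\sqrt{\frac{\log(2M^2/\alpha)}{2N}}+\sqrt{\frac{\log(2M/\alpha)}{2N}}\right).
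\end{equation}
To describe the distribution of the error, they fit a lognormal model to simulations.

The same estimator is used for policy evaluation in reinforcement learning, where $H=1/(1-\|T\|_\infty)$ plays the role of the horizon. With $N$ samples per state and values scaled to $[0,1]$, its worst-case error is of order $\sqrt{H/N}$ up to logarithms \cite{Azar,AKY,Li}, and the logarithms were recently sharpened in \cite{ZC}. The instance-dependent bounds of \cite{PW,Li} use an upper estimate of the standard deviation. The true standard deviation is reached up to constants in \cite{Khamaru}, with a different estimator and $N$ of order at least $H^2$.

Event data, however, arrive as possessions. The number of observations in a state is then random and depends on the observed transitions. For such data the limiting variance for a fixed chain is known \cite{CR}. Conditioning on the transition counts was used in \cite{GO} to compare estimators. The closest work is that of Bouzebda and Trevezas \cite{BT} and the work of Mou and Qian discussed there. In \cite{BT}, this conditioning gives a linear expansion with remainder $o(n^{-1/2})$ for $n$ trajectories of a fixed chain. A limit for a fixed chain does not say how much data is needed when the grid is refined or the possessions become long.

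This study proves a finite-sample expansion that is uniform over all absorbing chains, and uses it to replace the upper bound \eqref{eq:old} by the distribution of the error.

\section{Expected Threat}
Let $S$ be the set of $M$ game states. An action from $u\in S$ leads to $y\in S\cup\{\text{goal},\text{lost}\}$ with probability $P(u,y)$, and $T$ is the restriction of $P$ to $S\times S$. The only assumption on $P$ is that a possession ends almost surely from every state. In particular, $\|T\|_\infty=1$ is allowed. Write $v(s)=xT(s)$ for the probability of reaching a goal from $s$, with $v(\text{goal})=1$ and $v(\text{lost})=0$. The estimate $\hat v=\widehat{xT}$ is the same probability for the matrix $\hat P$ of observed relative frequencies. It is set to zero at states without observations.

The entry $G(s,u)$ of $G=(I-T)^{-1}$ is the expected number of visits to $u$ from $s$. Put $\Gamma_u=G(u,u)$, so that $G(s,u)\le\Gamma_u$. From now on $H=\|G\|_\infty$ is the largest expected length of a possession, which is at most $1/(1-\|T\|_\infty)$.

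The data are $n$ independent and identically distributed units $\omega_1,\dots,\omega_n$, and $\nu_u$ is the expected number of actions from $u$ in one unit. Two designs are considered, each with an effective sample size $m$.
\begin{itemize}
\item[(F)] \emph{Fixed counts.} A unit contains one action from each state, drawn independently. Here $n=N$, $\nu_u=1$ and $m=N/H$. This is the standard sampling model for the assumption behind \eqref{eq:old}, although \eqref{eq:old} itself needs no independence between states.
\item[(P)] \emph{Possessions.} A unit is a complete possession, with an arbitrary distribution of the first state. It visits $u$ with probability $q_u>0$. Here $\nu_u=q_u\Gamma_u$ and $m=n\min_uq_u$.
\end{itemize}

Let $\sigma_u^2$ be the variance of $v(y)$ for $y\sim P(u,\cdot)$, and define
\[
\psi_s(\omega)=\sum_{\text{actions }u\to y\text{ in }\omega}\frac{G(s,u)}{\nu_u}\,\bigl(v(y)-v(u)\bigr),\qquad
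\ell(s)=\frac1n\sum_{j=1}^n\psi_s(\omega_j).
\]
The summands are martingale differences. Hence $\ell$ is centred and has covariance matrix
\[
\Sigma(s,s')=\sum_{u\in S}\frac{G(s,u)G(s',u)\sigma_u^2}{n\nu_u}.
\]
Put $V_s=\Sigma(s,s)$ and $V=\max_sV_s$. Along a possession, $v$ is a martingale that ends in $\{0,1\}$. This gives the first of the following relations, which hold in both designs:
\begin{equation}\label{eq:basic}
\sum_uG(s,u)\sigma_u^2=v(s)(1-v(s))\le\frac14,\qquad \frac{G(s,u)}{n\nu_u}\le\frac1m,\qquad V_s\le\frac1{4m}.
\end{equation}
Throughout, $C$ is a universal constant whose value may change between occurrences.

\begin{thm}\label{thm:main}
The following statements hold in both designs whenever $m\ge1$.

\emph{(a)} Let $\alpha\in(0,1)$ and $L=\log(12Mm/\alpha)$. With probability at least $1-\alpha$,
\begin{align}
\|\widehat{xT}-xT-\ell\|_\infty&\le \frac{CL^2}{m},\label{eq:lin}\\
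|\widehat{xT}(s)-xT(s)|&\le\sqrt{2V_s\log(6M/\alpha)}+\frac{CL^2}{m}\quad\text{for all }s\in S.\label{eq:bern}
\end{align}
In design \emph{(F)}, $L^2$ can be replaced by $\log(12M/\alpha)$.

\emph{(b)} Let $n\ge4$, $V>0$ and $W\sim\mathcal N(0,\Sigma)$. Then
\[
\sup_{x}\Bigl|\PP\bigl(\|\widehat{xT}-xT\|_\infty\le x\bigr)-\PP\bigl(\|W\|_\infty\le x\bigr)\Bigr|\le C\varrho,
\qquad\text{where }\varrho=\frac{\log(Mn)}{(m^2V)^{1/8}}.
\]
\end{thm}

In design (F), the first term of \eqref{eq:bern} is at most $\sqrt{H\log(6M/\alpha)/(2N)}$. This removes the factor $M$ and a square root of the horizon from \eqref{eq:old}, in line with the known worst-case order. The gain over \cite{PW,Li} lies in the variance. Their leading terms contain the sum $\sum_uG(s,u)\sigma_u$, whereas $\sqrt{NV_s}$ is the Euclidean norm of the same numbers.

The main case is design (P), where the remainder involves neither $H$ nor the $\Gamma_u$. For example, take a simple random walk on a row of $M$ states, $M$ odd, that starts in the middle and has the two outcomes at its ends. Then $\|T\|_\infty=1$ for $M\ge3$, and $H$ is of order $M^2$. Yet $m\ge n/2$ and $V\ge1/(4n)$, so part (b) gives the distribution of the maximal error as soon as $n$ is large compared with $\log^8M$.

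\section{Methods}
Perturbation bounds for $(I-\hat T)^{-1}$ bring in powers of $H$. For design (P) they are avoided by writing $\hat v(s)$ as the conditional mean of a bounded variable that uses only a small part of the data. Averaging such a variable over all choices of that part makes it almost linear. This section prepares both steps, after two standard estimates. For a random variable, $\|\cdot\|_p$ is the $L^p$-norm.

\subsection{Visit counts and the linear term}
\begin{lem}\label{lem:count}
Let $U$ be the number of visits to $u$ in $k$ possessions, or in a Poisson number of possessions with mean $k$, and put $b=kq_u$. Then $\exp(-(\sqrt y-\sqrt b)^2)$ bounds $\PP(U\ge y\Gamma_u)$ for $y\ge b$, and it bounds $\PP(U\le y\Gamma_u)$ for $0<y\le b$.
\end{lem}
\begin{proof}
A possession that visits $u$ does so a geometric number of times, with mean $\Gamma_u$. A sum of that many standard exponential variables is exponential with mean $\Gamma_u$. Jensen's inequality therefore gives $\E e^{\theta U/\Gamma_u}\le\exp(b\theta/(1-\theta))$ for all $\theta<1$. Apply Markov's inequality with $\theta=1-\sqrt{b/y}$.
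\end{proof}

\begin{lem}\label{lem:ell}
In both designs, for $x>0$ and with probability at least $1-3Me^{-x}$,
\[
|\ell(s)|\le\sqrt{2V_sx}+2x/m\quad\text{for all }s.
\]
Moreover, $\xi=\psi_s(\omega_1)/n$ satisfies $\E\xi^4\le Cm^{-2}\E\xi^2$ and $\E e^{m|\xi|/4}\le2$.
\end{lem}
\begin{proof}
Let $N_u$ be the number of observed actions from $u$. Outside an event of probability $Me^{-x}$, we have $N_u\le n\nu_u(1+\sqrt{x/m})^2$ for all $u$. This is Lemma~\ref{lem:count} in design (P) and is trivial in design (F). The martingale $\ell(s)$ has increments bounded by $1/m$, and its predictable variation is then at most $V_s(1+\sqrt{x/m})^2$. Freedman's inequality \cite{Freedman} gives
$|\ell(s)|\le\sqrt{2V_sx}\,(1+\sqrt{x/m})+2x/(3m)$
outside a further event of probability $2e^{-x}$. The first claim follows from $V_s\le1/(4m)$.

Let $A$ be the predictable variation of $\xi$. In design (F) it is a constant of at most $1/(4m^2)$. In design (P) it is an additive functional whose mean from any state is at most $1/(4m^2)$, by \eqref{eq:basic}. Ordering the times in $A^k$ and using the Markov property gives $\E A^k\le k!\,(4m^2)^{1-k}\E A$. By the Burkholder--Rosenthal inequality, $\E\xi^4\le C(\E A^2+m^{-2}\E A)\le Cm^{-2}\E\xi^2$. Also $\E e^{m^2A}\le4/3$ and $\E e^{\pm m\xi-m^2A}\le1$. Cauchy--Schwarz gives $\E e^{\pm m\xi/2}\le2$, and hence $\E e^{m|\xi|/4}\le2$.
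\end{proof}

\subsection{Replaying the data}
In design (P), give each state $u$ an infinite stack of independent entries $X_{u,1},X_{u,2},\dots$ with distribution $P(u,\cdot)$. Generate the possessions one after another, each action from $u$ reading the next entry of that stack. The data use the \emph{lists} $(X_{u,1},\dots,X_{u,N_u})$. Let $\cC$ be the $\sigma$-field generated by the numbers of observed actions $u\to y$. Both $\hat v$ and $\ell$ are $\cC$-measurable.

Suppose all lists are nonempty. The \emph{replay} from $s$ is the walk that, at a state $u$, moves the first entry of the list of $u$ to the end of that list and goes to that entry. Let $Z^\circ$ indicate that it ends in a goal. The next lemma combines the last-exit argument behind the BEST theorem \cite{BEST,Whittle} with known properties of rotor walks \cite{HLMPPW,HP,Chan}. A proof is included for completeness.

\begin{lem}\label{lem:replay}
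On the event that every state is visited, the following hold.

\emph{(i)} Given $\cC$, the distribution of the lists is invariant under permuting the first $N_u-1$ entries of the list of $u$, for every $u$.

\emph{(ii)} $\hat v(s)=\E[Z^\circ\mid\cC]$.
\end{lem}
\begin{proof}
Draw an arrow from each state to the last entry of its list. Let $\mathcal A$ be the set of families of lists with the observed counts whose arrows form no cycle. The observed family is in $\mathcal A$, because the times of last exit increase along the arrows.

Conversely, run $n$ possessions from the observed starting states on a family in $\mathcal A$. The number of starts at $u$ plus the number of entries equal to $u$ is $N_u$, so no possession meets an exhausted list. Suppose that some list is not used up at the end, and let $y$ be its last entry. All $n$ entries that end a possession have been used, so $y\in S$. Then $y$ had fewer than $N_y$ arrivals, and its list is not used up either. Repeating this produces a cycle of arrows, which is impossible. Thus every family in $\mathcal A$ is a possible data set. They all have the same probability, so the lists are uniform on $\mathcal A$ given $\cC$. This proves (i).

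The replay ends, since otherwise the states visited infinitely often would contain a cycle of arrows. Suppose its latest step was $u\to y$. From any state that it has already left, the arrows follow later and later exits, and so they lead to the arrow $u\to y$. Every cycle contains such a state, and hence contains the arrow $u\to y$. In particular, there is no cycle when the replay ends, so the replay defines a map $\Theta:\mathcal A\to\mathcal A$.

This map can be undone step by step. The final position is found by following the arrows from $s$. Let $y$ be the current position. If there is a cycle, the previous position is the predecessor of $y$ on it. If there is no cycle and $y\ne s$, it is the predecessor of $y$ on the path of arrows from $s$. If there is no cycle and $y=s$, no step has been made. So $\Theta$ is a bijection and preserves the uniform distribution.

Run $k$ replays in succession. The sum $\sum_{j<k}(Z^\circ\circ\Theta^j-\hat v(s))$ equals the sum of $\hat v(y)-\hat v(u)$ over all their steps $u\to y$. A full pass through a list contributes zero, because $\hat P\hat v=\hat v$. The sum is therefore at most $\sum_uN_u$ in absolute value. Take conditional expectations, divide by $k$ and let $k\to\infty$ to get (ii).
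\end{proof}

\subsection{Averaging over subsamples}
Let $\lambda$ be a finite measure on a countable set. Points arrive as a Poisson process with intensity $\lambda$ per unit of time, and $\eta_t$ is the multiset of points that have arrived by time $t$. Given $\eta_t$ with $t\ge1$, the multiset $\eta_1$ is a \emph{thinning} that keeps each point independently with probability $1/t$. For a bounded function $f$ of multisets, define
\[
\varphi(x)=\E\bigl[f(\eta_1+\delta_x)-f(\eta_1)\bigr],\qquad
I_f=\sum_{x\in\eta_1}\varphi(x)-\int\varphi\,d\lambda,\qquad
\tilde f=f(\eta_1)-\E f(\eta_1)-I_f.
\]
The covariance of $f(\eta_1)$ with the multiplicity of $x$ in $\eta_1$ is $\lambda(x)\varphi(x)$. So $I_f$ is the orthogonal projection of $f(\eta_1)$ on the centred linear statistics, and $\|\tilde f\|_2\le\|f(\eta_1)\|_2$.

The next lemma bounds the remainder of a H\'ajek projection. Related bounds for U-statistics of large order are given in \cite{RS}.

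\begin{lem}\label{lem:sub}
If $|f|\le1$ and $2\le p\le t$, then $\bigl\|\E[\tilde f\mid\eta_t]\bigr\|_p\le Cp/t$.
\end{lem}
\begin{proof}
Treat repeated points as distinct. For $x\in\eta_t$, let $\varphi_t(x)$ be the mean of $f(\chi+\delta_x)-f(\chi)$ over $1/t$-thinnings $\chi$ of $\eta_t-\delta_x$. Put
\[
R_t=\E[\tilde f\mid\eta_t],\qquad Q_t=\frac1t\sum_{x\in\eta_t}(\varphi_t(x)-\varphi(x))^2.
\]
Given $\eta_t$, the thinnings of $\eta_t$ and of $\eta_t-\delta_x$ are within total variation distance $|\eta_t|/t^2+1/t+\sum_y|\eta_t(y)/t-\lambda(y)|$ of the unconditional distribution of $\eta_1$. So $R_t$ and $Q_t$ tend to zero in probability as $t\to\infty$. They also do so in every $L^p$, because both are bounded by a fixed multiple of $1+|\eta_t|/t$.

Now compare $t$ with $2t$, conditionally on $\eta_{2t}$. Put $\rho=1/(2t)$ and $r=\sqrt{\rho/(1-\rho)}$. For $x\in\eta_{2t}$, let $b_x$ indicate that $x\in\eta_1$, and let $\epsilon_x=1$ if $x\in\eta_t$ and $\epsilon_x=-1$ otherwise. The $\epsilon_x$ are independent fair signs. Write $\epsilon_A=\prod_{x\in A}\epsilon_x$ and expand
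\[
f(\eta_1)=\sum_{A\subseteq\eta_{2t}}f_A\prod_{x\in A}\frac{b_x-\rho}{\sqrt{\rho(1-\rho)}},\qquad\sum_Af_A^2\le1.
\]
Given the signs, the $b_x$ are independent with means $\rho(1+\epsilon_x)$. Put $w_x=\varphi_{2t}(x)-\varphi(x)$, so that $|w_x|\le4$ and $Q_{2t}=\rho\sum_xw_x^2$. Since $rf_{\{x\}}=\rho\varphi_{2t}(x)$,
\begin{align}
R_t-R_{2t}&=\rho\sum_x\epsilon_xw_x+\sum_{|A|\ge2}f_Ar^{|A|}\epsilon_A,\label{eq:R}\\
\varphi_t(x)-\varphi_{2t}(x)&=\frac1{\sqrt{\rho(1-\rho)}}\sum_{A\ni x,\ |A|\ge2}f_Ar^{|A|-1}\epsilon_{A\setminus\{x\}}\qquad(x\in\eta_t).\label{eq:phi}
\end{align}
Denote the right side of \eqref{eq:phi} by $d_x$, for all $x\in\eta_{2t}$. The triangle inequality gives
\[
\sqrt{Q_t}\le\Bigl(2\rho\sum_xd_x^2\Bigr)^{1/2}+\Bigl(Q_{2t}+\rho\sum_x\epsilon_xw_x^2\Bigr)^{1/2}.
\]

Bonami's inequality \cite{Bonami} states that $\|\sum_Aa_A\epsilon_A\|_p^2\le\sum_A(p-1)^{|A|}a_A^2$. Here $(p-1)r^2\le p\rho\le1/2$ and $\rho\le1/4$. The squared conditional $L^p$-norms of the two terms above are therefore at most
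\[
\frac2{1-\rho}\sum_{|A|\ge2}|A|(p\rho)^{|A|-1}f_A^2\le6p\rho
\qquad\text{and}\qquad
Q_{2t}+4\sqrt{p\rho Q_{2t}}\le\bigl(\sqrt{Q_{2t}}+2\sqrt{p\rho}\bigr)^2.
\]
In the same way, the conditional $L^p$-norm of \eqref{eq:R} is at most $\sqrt{p\rho Q_{2t}}+p\rho$. Removing the conditioning gives
\[
\|\sqrt{Q_t}\|_p\le\|\sqrt{Q_{2t}}\|_p+5\sqrt{p\rho},\qquad
\|R_t\|_p\le\|R_{2t}\|_p+\sqrt{p\rho}\,\|\sqrt{Q_{2t}}\|_p+p\rho.
\]
Summing over $t,2t,4t,\dots$ yields first $\|\sqrt{Q_t}\|_p\le C\sqrt{p/t}$ and then $\|R_t\|_p\le Cp/t$.
\end{proof}

\section{Results}
The event in Lemma~\ref{lem:ell} with $x=\log(6M/\alpha)$ has probability at least $1-\alpha/2$. On this event, \eqref{eq:lin} implies \eqref{eq:bern}, and
\begin{equation}\label{eq:trivial}
\|\hat v-v-\ell\|_\infty\le2+3\log(6M/\alpha)/m.
\end{equation}
For Theorem~\ref{thm:main}(a), it remains to prove \eqref{eq:lin} outside a further event of probability $\alpha/2$.

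\subsection{The expansion for possessions}
By \eqref{eq:trivial} we may assume that $m\ge80L^2$. Fix $s$ and put
\[
J=4L,\qquad t=\frac m{20J}\ge L\ge2,\qquad d_u=\lceil J\Gamma_u\rceil\le2J\Gamma_u,\qquad\zeta_{u,i}=v(X_{u,i})-v(u).
\]
Write $\Phi\approx\Psi$ if $\Phi-\Psi=R'+R''$ with $\|R'\|_L\le CL^2/m$ and $\|R''\|_1\le Ce^{-L}$. This relation is preserved by conditional expectations. It suffices to show that
\begin{equation}\label{eq:goal}
\hat v(s)-v(s)\approx\ell(s).
\end{equation}
Indeed, Markov's inequality then bounds the difference by $CL^2/m$ outside an event of probability $(1+m)e^{-L}\le\alpha/(2M)$.

The proof of \eqref{eq:goal} applies Lemma~\ref{lem:sub} twice with $p=L$, first to single actions and then to whole possessions.

\paragraph{Step 1: subsampling actions.}
Independently of the stacks and the starting states, let $K_u$ and $K'_u$ be the values at times $1$ and $t$ of independent Poisson counting processes with rates $J\Gamma_u$. The multisets
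\[
\eta_1=\{(u,X_{u,i}):u\in S,\ i\le K_u\},\qquad\eta_t=\{(u,X_{u,i}):u\in S,\ i\le K'_u\}
\]
are as in Lemma~\ref{lem:sub}, with $\lambda(u,y)=J\Gamma_uP(u,y)$.

Let $\Omega$ be the event that $\max(K'_u,2d_u)<N_u$ for all $u$. It is determined by $\cC$ and $K'$. We have $2d_u\le m\Gamma_u/4$. Lemma~\ref{lem:count} gives $\PP(N_u\le m\Gamma_u/4)\le e^{-m/4}$, and a Chernoff bound gives $\PP(K'_u>m\Gamma_u/4)\le e^{-m/8}$. Hence $\PP(\Omega^c)\le e^{-2L}$.

Start a walk at $s$ that reads the infinite stacks from the top. It is distributed as a true possession from $s$. Let $Z$ indicate that it scores, and let $U_u$ be its number of visits to $u$. Then
\[
\PP(U_u\ge i)=\frac{G(s,u)}{\Gamma_u}\Bigl(1-\frac1{\Gamma_u}\Bigr)^{i-1},\qquad
\PP(U_u>K_u)\le\E\Bigl(1-\frac1{\Gamma_u}\Bigr)^{K_u}=e^{-J}.
\]
Let $Z_1$ be the conditional mean of $Z$ given $K$ and the entries $X_{u,i}$ with $i\le K_u$. If $\Omega$ holds and $U_u\le K_u$ for all $u$, then $Z_1=Z=Z^\circ$. Since $M\le e^L$, Lemma~\ref{lem:replay}(ii) gives $\hat v(s)\approx\E[Z_1\mid\cC]$.

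Put $f(\eta_1)=\E[Z_1\mid\eta_1]$, which has mean $v(s)$. It is the scoring probability when the entries of $\eta_1$ lie in random order on top of fresh stacks. Adding a point $(u,y)$ to $\eta_1$ amounts to inserting $y$ into the stack of $u$ at an independent position, which equals $i$ with probability
$\E[1\{K_u+1\ge i\}/(K_u+1)]=\PP(K_u\ge i)/(J\Gamma_u)$.
If the walk reaches this position, its scoring probability changes from $v(u)$ to $v(y)$. Therefore
\[
\varphi(u,y)=\frac{v(y)-v(u)}{J\Gamma_u}\sum_{i\ge1}\PP(K_u\ge i)\PP(U_u\ge i)
=(1-e^{-J})\frac{G(s,u)}{J\Gamma_u}\bigl(v(y)-v(u)\bigr),
\]
and so
\[
I_f=(1-e^{-J})\sum_u\frac{G(s,u)}{J\Gamma_u}\sum_{i\le K_u}\zeta_{u,i}.
\]

Let $\Phi=Z_1-v(s)-I_f$, for which $\|\Phi\|_2\le C$. Its conditional mean $\E[\Phi\mid\eta_t]=\E[\tilde f\mid\eta_t]$ is obtained by averaging over $K$ given $K'$ and over the permutations of the first $K'_u$ entries of each stack. On $\Omega$, this averaging does not change conditional means given $(\cC,K')$, by Lemma~\ref{lem:replay}(i). The event $\Omega^c$ contributes at most $Ce^{-L}$ in $L^1$, by Cauchy--Schwarz. Lemma~\ref{lem:sub} now gives $\E[\Phi\mid\cC]\approx0$, that is,
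\[
\hat v(s)-v(s)\approx\E[I_f\mid\cC].
\]

\paragraph{Step 2: moving down the stacks.}
Let $a_{u,i}=G(s,u)/d_u$ for $d_u<i\le2d_u$, and $a_{u,i}=0$ otherwise. Put $Y_u=\sum_ia_{u,i}\zeta_{u,i}$ and $Y=\sum_uY_u$. The terms of $Y$ are independent, centred and bounded by $1/J$, and $\E Y^2\le1/(4J)$ by \eqref{eq:basic}. By Lemma~\ref{lem:replay}(i), the variables
\[
I_f\qquad\text{and}\qquad(1-e^{-J})\sum_u\frac{K_u}{J\Gamma_u}Y_u
\]
have the same conditional mean given $(\cC,K,K')$ on $\Omega$. Both have $L^2$-norm at most one, so $\Omega^c$ again contributes at most $Ce^{-L}$. Since $K_u$ has mean $J\Gamma_u$ and is independent of the stacks and the data,
\begin{equation}\label{eq:step2}
\hat v(s)-v(s)\approx\E[Y\mid\cC].
\end{equation}
The first $d_u$ entries are skipped so that the weights in the next step match those of $\psi_s$.

\paragraph{Step 3: subsampling possessions.}
Continue reading the stacks to obtain an infinite sequence of possessions. Let $\Pi$ be an independent Poisson counting process with rate one. Put $\tau=10Jn/m$, so that $t\tau=n/2$. In this step, $\eta_1$ and $\eta_t$ are the multisets of the first $\Pi(\tau)$ and the first $\Pi(n/2)$ possessions, and $\lambda$ is $\tau$ times the distribution of a possession. Let $N_u[x]$ count the visits to $u$ in the first $\Pi(x)$ possessions. Since $\tau q_u\ge10J$, Lemma~\ref{lem:count} and a Chernoff bound give
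\begin{equation}\label{eq:cover}
\PP(N_u[\tau]\le2d_u)\le e^{-J},\qquad\PP(\Pi(n/2)\ge n)\le e^{-n/6}\le e^{-2L}.
\end{equation}

Let $Y'$ be the part of $Y$ that comes from entries read by the first $\Pi(\tau)$ possessions. The terms of $Y$ are martingale differences in the order of reading. Hence $\E Y'=0$ and
\[
\E(Y-Y')^2=\sum_{u,i}a_{u,i}^2\sigma_u^2\,\PP(N_u[\tau]<i)\le e^{-J}.
\]
Bernstein's inequality gives $\PP(|Y|>y)\le2e^{-6Jy/7}$ for $y\ge1$. So the function $h(\eta_1)=\E[Y'\mid\eta_1]$ is the sum of a function bounded by one and a function with $L^2$-norm at most $Ce^{-L}$. Apply Lemma~\ref{lem:sub} to the first part and the $L^2$-bound preceding that lemma to the second. This gives $\E[\tilde h\mid\eta_t]\approx0$.

If $\Pi(n/2)\le n$, permuting the first $\Pi(n/2)$ possessions leaves the transition counts of the data unchanged. The averaging argument of Step~1 therefore applies to $Y'-I_h$, whose conditional mean given $\eta_t$ is $\E[\tilde h\mid\eta_t]$. It yields
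\begin{equation}\label{eq:step3}
\E[Y\mid\cC]\approx\E[Y'\mid\cC]\approx\E[I_h\mid\cC].
\end{equation}

To compute $I_h$, insert a fixed possession $\omega$ at a uniform time in $[0,\tau]$. The other possessions still contribute martingale differences to $Y'$, with total mean zero. So $\tau\varphi(\omega)$ is the sum of $v(y)-v(u)$ over the actions $u\to y$ of $\omega$, where the $r$-th action from $u$ has weight
\[
\beta_{u,r}=\int_0^\tau\E\,a_{u,\,r+N_u[x]}\,dx.
\]
The process $N_u[\cdot]$ jumps at rate $q_u$, and its jumps are geometric with mean $\Gamma_u$. It thus hits each positive integer with probability $1/\Gamma_u$, and it spends an expected time $1/\nu_u$ there. The same integral over $[0,\infty)$ therefore equals
\[
\beta^\infty_{u,r}=\frac{a_{u,r}}{q_u}+\frac1{\nu_u}\sum_{i>r}a_{u,i}.
\]
Put $\kappa_u=G(s,u)/\nu_u$, the weight used in $\psi_s$. Then $\beta^\infty_{u,r}$ equals $\kappa_u$ for $r\le d_u$, vanishes for $r>2d_u$, and never exceeds $2\kappa_u$. The Markov property at time $\tau$ gives $\beta_{u,r}=\beta^\infty_{u,r}-\E\beta^\infty_{u,\,r+N_u[\tau]}$. With \eqref{eq:cover},
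\[
|\beta_{u,r}-\kappa_u|\le2e^{-J}\kappa_u\quad(r\le d_u),\qquad|\beta_{u,r}-\kappa_u|\le\kappa_u\quad(r>d_u).
\]
The expected number of visits to $u$ after the $d_u$-th in one possession is $\nu_u(1-1/\Gamma_u)^{d_u}\le\nu_ue^{-J}$. By orthogonality of martingale differences, $\tau\varphi(\omega_1)-\psi_s(\omega_1)$ is centred with variance at most $5e^{-J}nV_s$. Hence
\[
\Bigl\|I_h-\frac1\tau\sum_{j\le\Pi(\tau)}\psi_s(\omega_j)\Bigr\|_2^2\le\frac{5e^{-J}nV_s}{\tau}\le e^{-J}.
\]

Finally, $\E[\psi_s(\omega_j)\mid\cC]$ equals $\ell(s)$ for $j\le n$, by symmetry, and it is zero for $j>n$. Thus
\[
\E[I_h\mid\cC]\approx\frac{\E\min(\Pi(\tau),n)}{\tau}\,\ell(s)\approx\ell(s),
\]
because the fraction differs from one by at most $\PP(\Pi(\tau)\ge n)\le e^{-2L}$. Together with \eqref{eq:step2} and \eqref{eq:step3}, this proves \eqref{eq:goal}, and hence Theorem~\ref{thm:main}(a) in design (P).\qed

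\subsection{The expansion for fixed counts}
This case uses the leave-one-state-out idea of \cite{AKY,PW} and a total variance bound as in \cite{Azar}. Put $x=\log(12M/\alpha)$ and $\varepsilon=\sqrt{Hx/N}=\sqrt{x/m}$. The claim is that $\|\hat v-v-\ell\|_\infty\le C\varepsilon^2$, so by \eqref{eq:trivial} we may assume that $\varepsilon\le1/36$. Write $\Delta=\hat P-P$ and $w=\hat v-v$. Functions of the form $Gb$ are set to zero at the two outcomes. From $\hat P\hat v=\hat v$ and $Pv=v$ we get
\[
\ell=G\Delta v,\qquad w-\ell=G\Delta w.
\]

Let $\sigma_u^2(f)$ be the variance of a function $f$ under $P(u,\cdot)$, and define the norm
\[
\|f\|_*=\|f\|_\infty+\max_s\Bigl(\sum_uG(s,u)\sigma_u^2(f)\Bigr)^{1/2}.
\]
By \eqref{eq:basic}, $\|v\|_*\le3/2$. If $f=Gb$ with $b\ge0$, then $k=\|f\|_\infty-f$ satisfies $Pk\ge k\ge0$. So $\sigma_u^2(f)\le(Pk^2-k^2)(u)$, and telescoping along a possession gives $\sum_uG(s,u)\sigma_u^2(f)\le\|f\|_\infty^2$. Splitting a general $b$ into its positive and negative parts yields
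\begin{equation}\label{eq:pot}
\|Gb\|_*\le3\bigl\|G|b|\bigr\|_\infty.
\end{equation}

Fix $u$. Let $f_1(y)$ be the probability that the fitted chain from $y$ scores without visiting $u$, and let $f_2(y)$ be the probability that it visits $u$. Then $\hat v=f_1+\hat v(u)f_2$. So $v$ and $w$ lie in the span of $v,f_1,f_2$, and this space does not depend on the actions observed from $u$. Equip it with the norm
\[
\|f\|_{(u)}=\sqrt{2x/N}\,\sigma_u(f)+2x\|f\|_\infty/N.
\]
By Auerbach's lemma, it has a basis of at most three unit vectors in which the coordinates of any $f$ are at most $\|f\|_{(u)}$ in absolute value. Apply Bernstein's inequality to these vectors, conditionally on the actions from the other states. Outside an event of probability $6Me^{-x}=\alpha/2$, this gives $|(\Delta f)(u)|\le3\|f\|_{(u)}$ for all $u$ and for $f\in\{v,w\}$.

By Cauchy--Schwarz, $\|G|\Delta f|\|_\infty\le6\varepsilon\|f\|_*$ for these two functions. Now \eqref{eq:pot} gives $\|\ell\|_*\le27\varepsilon$ and $\|w-\ell\|_*\le18\varepsilon\|w\|_*\le\|w\|_*/2$. Therefore $\|w\|_*\le54\varepsilon$ and $\|w-\ell\|_\infty\le324\varepsilon^2$. This completes the proof of Theorem~\ref{thm:main}(a).\qed

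\subsection{The distribution of the maximal error}
Theorem~\ref{thm:main}(b) is the case $B=0$ of the next proposition, whose general case is needed for the rule of thumb. Let $\epsilon^0,\dots,\epsilon^B\in\{-1,1\}^n$ be fixed orthogonal vectors with $\epsilon^0=(1,\dots,1)$. For $b\ge1$, the vector $\epsilon^b$ splits the units into two halves. Let $\hat v^{b,+}$ and $\hat v^{b,-}$ be the models fitted on these halves, and put
\[
e^0=\hat v-v,\qquad e^b=\tfrac12(\hat v^{b,+}-\hat v^{b,-}),\qquad D_b=\|e^b\|_\infty.
\]

\begin{prop}\label{prop:joint}
Under the conditions of Theorem~\ref{thm:main}\emph{(b)}, with $C_B$ depending only on $B$,
\[
\sup_{x_0,\dots,x_B}\Bigl|\PP(D_0\le x_0,\dots,D_B\le x_B)-\prod_{b=0}^B\PP(\|W\|_\infty\le x_b)\Bigr|\le C_B\varrho.
\]
\end{prop}
\begin{proof}
Two results from \cite[Proposition 2.1 and Lemma A.1]{CCK} are used. First, consider $n\ge4$ independent centred vectors in $\mathbb R^d$ whose coordinates $X$ satisfy $\E X^2=1$, $\E X^4\le a^2$ and $\E e^{|X|/a}\le2$. Their sum and the centred Gaussian vector with the same covariance give each rectangle probabilities that differ by at most $C(a^2\log^7(dn)/n)^{1/6}$. The second result is Nazarov's inequality. If all variances of a Gaussian vector in $\mathbb R^d$ are at least $\sigma^2$, then moving the faces of a rectangle by $\delta$ changes its probability by at most $C\delta\sqrt{\log(2d)}/\sigma$.

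In this proof, constants may depend on $B$. Put $\Lambda=\log(Mn)$, so that $m^2V=\Lambda^8/\varrho^8$. We may assume that $\varrho\le1$. Then \eqref{eq:basic} and $m\le n$ give $m\ge4$ and $1/n\le\varrho$. The vectors $\ell^b=n^{-1}\sum_j\epsilon^b_j\psi(\omega_j)$ have the same joint covariance as independent copies $W^0,\dots,W^B$ of $W$. Apply Theorem~\ref{thm:main}(a) with $\alpha=1/n$ to the full data and to each half. Outside an event of probability $C/n$, for all $b$ and $s$,
\begin{equation}\label{eq:halves}
|e^b(s)-\ell^b(s)|\le C\Lambda^2/m,\qquad|e^b(s)|\le C\sqrt{V_s\Lambda}+C\Lambda^2/m.
\end{equation}

Let $S_0=\{s:V_s\ge\varrho^2V/\Lambda\}$, so that $m^2V_s\ge\Lambda^7/\varrho^6$ on $S_0$. By Lemma~\ref{lem:ell}, the first result applies to the standardized coordinates in $S_0$ with $a^2/n=C\varrho^6/\Lambda^7$. Its error is at most $C\varrho$. By \eqref{eq:halves} and Nazarov's inequality, replacing $\ell^b$ by $e^b$ costs at most $C\varrho^3/\Lambda+C/n\le C\varrho$ more. This proves the claim for the maxima over $S_0$.

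Outside $S_0$, all $|e^b(s)|$ and $|W^b(s)|$ are at most $x_*=C\varrho\sqrt V$, except with probability $C/n$. This follows from \eqref{eq:halves} and the Gaussian tail bound. The set $S_0$ contains a state with variance $V$, so $\max_{S_0}|W^b|\le x_*$ has probability at most $C\varrho$. By the previous paragraph, the same holds for $e^b$. Hence the maxima over $S_0$ and over $S$ agree except with probability $C\varrho$.
\end{proof}

\subsection{Sharpness}
Consider design (P) with two states, each of which starts a possession with probability $1/2$. Every possession consists of one shot, which is scored with probability $p$. Then $m=n/2$ and $V=p(1-p)/m$. If $N_s>0$,
\[
\hat v(s)-v(s)-\ell(s)=\ell(s)\,(m/N_s-1).
\]
For fixed $p\in(0,1)$, $m$ times this remainder converges in distribution to a product of two independent nondegenerate Gaussian variables. So the order $1/m$ in \eqref{eq:lin} cannot be improved.

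For $p=1/m$, we have $m^2V\to1$. With probability tending to $e^{-2}$, no goal is observed and the maximal error is exactly $p$. The distribution of $\|W\|_\infty$ has no atoms, so the Gaussian approximation fails. Thus the requirement in Theorem~\ref{thm:main}(b) that $m^2V$ is large cannot be dropped. The powers of the logarithms and the exponent $1/8$ are not claimed to be optimal.

\section{Rule of thumb}
The experts consulted in \cite{ASBJ} regard a model as fit for scouting if its maximal error is below $0.03$ with probability 90\%. The matrix $\Sigma$ is unknown, but it need not be estimated. By Proposition~\ref{prop:joint}, the observable quantities $D_1,\dots,D_B$ behave like independent copies of the maximal error. Orthogonal half samples of this kind come from survey sampling \cite{McCarthy}.

\begin{cor}
In both designs, under the conditions of Proposition~\ref{prop:joint} with $B=9$,
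\[
\Bigl|\PP\Bigl(\|\widehat{xT}-xT\|_\infty\le\max_{1\le b\le9}D_b\Bigr)-0.9\Bigr|\le C\sqrt\varrho.
\]
\end{cor}
\begin{proof}
Assume that $\varrho\le1$ and put $D^*=\max_{b\ge1}D_b$. Divide the real line into $k$ intervals $(x_{i-1},x_i]$ that each have probability $1/k$ under the continuous distribution of $\|W\|_\infty$. Then
\[
\sum_i\PP(x_{i-1}<D_0\le x_i,\ D^*>x_i)\le\PP(D_0\le D^*)\le\sum_i\PP(x_{i-1}<D_0\le x_i,\ D^*>x_{i-1}).
\]
By Proposition~\ref{prop:joint}, each sum is within $Ck\varrho$ of its value for ten independent copies of $\|W\|_\infty$. Those two values differ by at most $1/k$, and by symmetry they enclose $9/10$. Take $k=\lceil\varrho^{-1/2}\rceil$.
\end{proof}

This gives the following rule of thumb: \emph{accept a grid if, in each of nine orthogonal splits of the possessions into halves, the two fitted models differ by less than $0.06$ in every state.} For a given grid, the probability that it is accepted while its maximal error exceeds $0.03$ is at most $0.1+C\sqrt\varrho$.

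To apply the rule, a practitioner can divide the possessions at random into twelve groups of equal size. The splits are then given by nine nonconstant rows of a normalized Hadamard matrix of order twelve, so one grid takes eighteen extra fits. As in \cite{ASBJ}, the error is measured against the true Markov chain on the chosen grid. The constant $C$ has not been evaluated, so the 90\% level is guaranteed only as $\varrho\to0$. This convergence is uniform over all absorbing chains, however long their possessions are.

\begin{thebibliography}{99}
\bibitem{AKY} A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28, 1951.
\bibitem{ASBJ} K. W. van Arem, J. S\"ohl, M. Bruinsma and G. Jongbloed. The trade-off between model flexibility and accuracy of the Expected Threat model in football. arXiv:2511.09457, 2025.
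\bibitem{Azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem{BT} S. Bouzebda and S. Trevezas. Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.
\bibitem{Chan} S. H. Chan. Rotor walks on transient graphs and the wired spanning forest. \emph{SIAM J. Discrete Math.} 33, 2019.
\bibitem{CR} D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. \emph{ICML}, 2023.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
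\bibitem{GO} S. Gr\"unew\"alder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. \emph{Machine Learning} 83, 2011.
\bibitem{HLMPPW} A. E. Holroyd, L. Levine, K. M\'esz\'aros, Y. Peres, J. Propp and D. B. Wilson. Chip-firing and rotor-routing on directed graphs. In \emph{In and Out of Equilibrium 2}, Birkh\"auser, 2008.
\bibitem{HP} A. E. Holroyd and J. Propp. Rotor walks and Markov chains. \emph{Contemp. Math.} 520, 2010.
\bibitem{Khamaru} K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337.
\bibitem{Li} G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
\bibitem{McCarthy} P. J. McCarthy. Pseudo-replication: half samples. \emph{Rev. Int. Stat. Inst.} 37, 1969.
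\bibitem{PW} A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.
\bibitem{RS} D. M. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. Preprint.
\bibitem{Rudd} S. Rudd. A framework for tactical analysis and individual offensive production assessment in soccer using Markov chains. \emph{New England Symposium on Statistics in Sports}, 2011.
\bibitem{Singh} K. Singh. Introducing Expected Threat (xT). \url{https://karun.in/blog/expected-threat.html}.
\bibitem{Whittle} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. B} 17, 1955.
\bibitem{ZC} M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}
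\end{document}
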